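\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A direct proof that constant inflow maximizes the long-run output
of a linear bottleneck system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Katriel \cite{katriel} used a quadratic identity to show that, in the
bottleneck system $x'=\sigma(t)(1-x)-\lambda x$ with $\lambda>0$, no
non-negative locally integrable inflow $\sigma$ gives a larger long-run mean
output than the constant inflow with the same upper mean. We obtain this
theorem by solving the equation and applying Jensen's inequality once, to the
exponential in the solution. The same calculation covers periodic inflows,
including the case of equality, and non-periodic ones.
\end{abstract}

\section{Introduction}

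When only the mean supply to a process is prescribed, one may hope to raise
its yield by timing the supply well. Sadeghi et al.\ \cite{sadeghi} examined
this possibility for the bottleneck model
\begin{equation}\label{de}
x'(t)=\sigma(t)(1-x(t))-\lambda x(t).
\end{equation}
Here $x$ is the occupied fraction of a site, $\sigma\geq 0$ is a locally
integrable inflow rate, and $\lambda x$ is the output rate, with $\lambda>0$
fixed. Solutions are locally absolutely continuous and satisfy (\ref{de})
almost everywhere. A constant inflow $r$ has the steady output
$$w[r]=\frac{\lambda r}{\lambda+r},$$
and the problem is whether a varying inflow of mean $r$ can do better on
average.

It cannot. This was shown for periodic two-valued inflows in \cite{sadeghi},
and then for general periodic inflows by Pontryagin's maximum principle (see
\cite{alradhawi} and the account in \cite{katriel}). Katriel \cite{katriel}
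found an elementary proof and removed the assumption of periodicity. He
computes the first two moments of $x$ with weight $\lambda+\sigma$, and
combines them to express the loss of output as the mean of a weighted square.
Related moment and quadratic identities have since been developed for chains
of sites with periodic rates \cite{ofir,massas}.

The shortest earlier route we know to the periodic result comes from the
convexity criteria for scalar systems of Bayen, Rapaport and Tani
\cite{bayen}; see also the one-site criterion of Zhou \cite{zhou}. For
(\ref{de}) it amounts to the following. One checks that the periodic solution
stays strictly below $1$, divides the equation by $1-x$, and uses the
periodicity of $\log(1-x)$ to see that $\sigma$ and $\lambda x/(1-x)$ have
the same mean. One then applies Jensen's inequality to $x/(1-x)$ and inverts
this function.

The natural way to make the preliminary check $x<1$ is to write $1-x$ by
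variation of constants. Our observation is that Jensen's inequality can be
applied to that formula itself, and that this finishes the proof. The moment
identities of \cite{katriel} are then unnecessary, as are the division, the
logarithm and the inversion in the route just described. That route is
already short, so in the periodic case we save only these few steps. In
addition, our calculation carries over to non-periodic inflows with no
boundary terms to estimate. Both ingredients are classical. The closest use
of them that we recall is in Gavish and Katriel \cite{gavish}, where a more
general periodic optimization problem is studied using the convexity of the
mean solution of a linear equation as a function of its decay rate.

Sections \ref{periodic} and \ref{general} prove Theorems 1 and 2 of
\cite{katriel}, respectively, under their original hypotheses. Apart from
calculus and the interchange of integrals of non-negative functions, we use
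only Jensen's inequality for the exponential. With
$\av{f}_\tau=\frac1\tau\int_0^\tau f(t)\,dt$, it says that for continuous
real $f$
\begin{equation}\label{jensen}
\av{e^{-f}}_\tau\geq e^{-\av{f}_\tau},
\end{equation}
with equality only if $f$ is constant on $[0,\tau]$. (To see this, average
$e^z\geq 1+z$ with $z=\av{f}_\tau-f$.)

\section{Periodic inflow}
\label{periodic}

Let $\sigma$ be $T$-periodic on $\mathbb{R}$, and let $x_p$ be the
$T$-periodic solution of (\ref{de}). The mean inflow and the mean output are
$\bar\sigma=\av{\sigma}_T$ and $w[\sigma]=\lambda\av{x_p}_T$.

\begin{theorem}\label{main}
If $\sigma\geq 0$ is $T$-periodic and integrable over a period, then
$$w[\sigma]\leq\frac{\lambda\bar\sigma}{\lambda+\bar\sigma},$$
with equality if and only if $\sigma=\bar\sigma$ almost everywhere.
\end{theorem}

We read the theorem off the variation of constants formula, written in terms
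of the inflow offered during the $s$ time units before $t$,
$$A_s(t)=\int_0^s\sigma(t-u)\,du.$$

\begin{lemma}\label{lem}
If $\sigma\geq 0$ is locally integrable on $\mathbb{R}$, and $x$ is a
solution of (\ref{de}) on $\mathbb{R}$ which is bounded on $(-\infty,0]$,
then for every $t$
$$1-x(t)=\lambda\int_0^\infty e^{-\lambda s}e^{-A_s(t)}\,ds.$$
\end{lemma}

Every translate of $\sigma$ has mean $\bar\sigma$, so
$\av{A_s}_T=\bar\sigma s$. The lemma and (\ref{jensen}) give
\begin{equation}\label{key}
1-\av{x_p}_T
=\lambda\int_0^\infty e^{-\lambda s}\av{e^{-A_s}}_T\,ds
\geq\lambda\int_0^\infty e^{-\lambda s}e^{-\bar\sigma s}\,ds
=\frac{\lambda}{\lambda+\bar\sigma},
\end{equation}
which is the inequality of Theorem \ref{main}.

If equality holds, then for almost every $s>0$ the function $A_s$ is
constant, so that $A_s(0)=\bar\sigma s$. By continuity this last relation
holds for all $s>0$, and differentiating it in $s$ shows that the periodic
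function $\sigma$ equals $\bar\sigma$ almost everywhere. Conversely, that
inflow gives equality in (\ref{key}).

It remains to verify Lemma \ref{lem}. For fixed $t$, equation (\ref{de})
gives
$$\frac{d}{ds}\Big[(1-x(t-s))\,e^{-\lambda s-A_s(t)}\Big]
=-\lambda e^{-\lambda s-A_s(t)}$$
for almost every $s>0$. The bracket equals $1-x(t)$ at $s=0$ and tends to $0$
as $s\to\infty$, so integration in $s$ yields the formula. \qed

\section{Extension to arbitrary inflow}
\label{general}

For an inflow given on $[0,\infty)$ and any solution $x$ of (\ref{de}), we
follow \cite{katriel} in using the upper means
$$\bar\sigma=\limsup_{\tau\to\infty}\,\av{\sigma}_\tau,\qquad
w[\sigma]=\lambda\limsup_{\tau\to\infty}\,\av{x}_\tau.$$
Two solutions differ by a constant multiple of
$\exp(-\lambda t-\int_0^t\sigma)$, which tends to $0$, so $w[\sigma]$ is
independent of $x(0)$.

\begin{theorem}\label{main1}
If $\sigma\geq 0$ is locally integrable on $[0,\infty)$, then
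$$w[\sigma]\leq\frac{\lambda\bar\sigma}{\lambda+\bar\sigma},$$
where the right-hand side is read as $\lambda$ if $\bar\sigma=\infty$.
\end{theorem}

For the proof, take $x(0)=0$ and extend both $x$ and $\sigma$ by zero to
$t<0$. Then (\ref{de}) holds on $\mathbb{R}$ and Lemma \ref{lem} applies.
Delaying $\sigma$ cannot increase its integral over $[0,\tau]$: for
$u\geq 0$,
$$\int_0^\tau\sigma(t-u)\,dt=\int_{-u}^{\tau-u}\sigma(t)\,dt
\leq\int_0^\tau\sigma(t)\,dt.$$
Hence $\av{A_s}_\tau\leq\av{\sigma}_\tau\,s$, and as in (\ref{key}) we get,
for every $\tau>0$,
$$1-\av{x}_\tau
\geq\lambda\int_0^\infty e^{-\lambda s}e^{-\av{\sigma}_\tau s}\,ds
=\frac{\lambda}{\lambda+\av{\sigma}_\tau}.$$
Thus $\av{x}_\tau\leq\av{\sigma}_\tau/(\lambda+\av{\sigma}_\tau)$. The
function $r/(\lambda+r)$, given the value $1$ at $r=\infty$, is continuous
and increasing on $[0,\infty]$. Taking the upper limit as $\tau\to\infty$
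therefore proves the theorem. \qed

\end{document}
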